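\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uH}{\underline{H}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}

\title{A two-level orthogonal Arnoldi procedure that is\\ backward stable under heavy damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-level orthogonal Arnoldi (TOAR) procedure computes an orthonormal basis of a second-order Krylov subspace of two $n\times n$ matrices $A$ and $B$. The known bounds on its backward error in $A$ and $B$ deteriorate under heavy damping, $\|A\|^2\gg\|B\|$, and the bound for the variant I-TOAR contains a factor that can be arbitrarily large. We propose a variant, CS-TOAR, and analyse it for explicitly given real matrices in the standard model of floating point arithmetic with unit roundoff $\eps$. If $\|A\|_F^2\ge\|B\|_F>0$, no breakdown occurs and $(nk^2+k^4)\eps$ is small, then the first $k$ computed subspaces are exact for a problem in which each of $A$, $B$ and the two starting vectors has relative error $O((nk^2+k^4)\eps)$. The same holds for all nonzero $A$ and $B$ if the operations on matrices of order $O(k)$ carry $\log_2(\|B\|_F/\|A\|_F^2)$ extra bits whenever this number is positive. In the same model, TOAR itself is not backward stable, even normwise, under any scaling chosen from $\|A\|_F$ and $\|B\|_F$.

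\medskip\noindent
\emph{Keywords:} second-order Krylov subspace, two-level orthogonal Arnoldi procedure, backward stability, heavy damping, CS decomposition.
\end{abstract}

\section{Introduction}

Large quadratic eigenvalue problems and second-order dynamical systems arise in structural mechanics, acoustics and many other fields; see \cite{TM}. A standard way to reduce their size while keeping their quadratic form is to project them onto a second-order Krylov subspace $\G_k(A,B;r_{-1},r_0)$. Bai and Su \cite{BS} introduced these subspaces, together with the second-order Arnoldi (SOAR) procedure for computing their orthonormal bases.

SOAR can be unstable, and the two-level orthogonal Arnoldi (TOAR) procedure \cite{SZB,LSB} was designed to replace it. Lu, Su and Bai \cite{LSB} proved that TOAR is backward stable for the Krylov subspace of the companion matrix. Their perturbation destroys the companion structure, and they asked whether the computed basis spans a second-order Krylov subspace of matrices close to $A$ and $B$.

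Two papers address this question. Meerbergen and P\'erez \cite{MP} proved a mixed forward--backward result: the computed subspace is close to a second-order Krylov subspace of $A+\Delta A$ and $B+\Delta B$, for some starting vectors. With the scaling of \cite{FLV}, their relative perturbations are of the order of the unit roundoff $\eps$ when $\|A\|^2\approx\|B\|$. For heavily damped problems, $\|A\|^2\gg\|B\|$, they obtain only $\|\Delta B\|=O(\eps)\|A\|^2$, and they leave open the choice of a scaling for this case. Ravibabu \cite{Rav} proposed the variant I-TOAR. His main theorem bounds $\|[\Delta A~\Delta B]\|_F/\|[A~B]\|_F$ by a quantity that is at least $2\zeta_1nk^2\eps$, where $\zeta_1$ measures the pseudoinverses of the two blocks of the Arnoldi basis. This factor is unbounded, and it is about $10^{11}$ in the second example of that paper. Heavy damping has also been studied for dense eigensolvers \cite{ZS,Per}, where different linearizations are used for different parts of the spectrum. Those results concern single eigenpairs rather than Krylov subspaces.

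This paper proposes the CS-TOAR method. Suppose that $A$ and $B\neq0$ are given explicitly, that there is no breakdown, underflow or overflow, and that $\rho_0=C'(nk^2+k^4)\eps\le1$, where $C'$ is an absolute constant. We prove that the bases computed in working precision satisfy
\[
\spn\hat Q_j=\G_j(A+\Delta A,B+\Delta B;r_{-1}+\Delta r_{-1},r_0+\Delta r_0),\qquad j=1,\dots,k,
\]
with
\[
\|\Delta A\|_F\le\rho_0\max\{\|A\|_F,\|B\|_F^{1/2}\},\qquad
\|\Delta B\|_F\le\rho_0\|B\|_F,\qquad \|\Delta r_i\|_2\le\rho_0\|r_i\|_2 .
\]
No condition number occurs, and deflation is allowed. Thus the method is coefficientwise backward stable however heavy the damping is. When $0<\|A\|_F^2<\|B\|_F$, the term $\|B\|_F^{1/2}$ can be removed by using extra precision for the small matrices only. We also prove that a change of method is needed: in the standard model of rounding errors, no scaling chosen from $\|A\|_F$ and $\|B\|_F$ makes TOAR backward stable.

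CS-TOAR keeps the small second-level subspace in a diagonal, cosine--sine form. A diagonal lower block is also the aim of I-TOAR, but we use none of the results of \cite{Rav}. We update the form by the secular equation method of Gu and Eisenstat \cite{GE1,GE2}. Our analysis needs a multiplicative backward error for that method, which we prove. Errors of this kind are known for other accurate singular value algorithms \cite{Dem,DM}; see also \cite{JSB}, where rank-one updates are computed accurately with occasional use of doubled precision.

Section 2 recalls TOAR and turns residuals into perturbations of $A$ and $B$. Section 3 gives the results on which the new method rests, and Section 4 describes its implementation. Section 5 contains the backward error analysis and the main theorem. Section 6 gives the examples on which TOAR fails, and Section 7 concludes.

\section{The TOAR method and its residuals}

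All matrices are real, and $\|\cdot\|$ is the 2-norm. We write $[x;y]$ for the vector with \emph{upper} block $x$ and \emph{lower} block $y$. We regard $\R^m$ as a subspace of $\R^{m+1}$ by appending a zero, and do this in each block separately. The constants in $O(\cdot)$ are absolute.

Let $A,B\in\R^{n\times n}$ and $v_0=[r_0;r_{-1}]\ne0$. Put $r_j=Ar_{j-1}+Br_{j-2}$ for $j\ge1$, and
\[
\G_k(A,B;r_{-1},r_0)=\spn\{r_{-1},r_0,\dots,r_{k-1}\},\qquad L=\begin{bmatrix}A&B\\I&0\end{bmatrix}.
\]
Since $L^jv_0=[r_j;r_{j-1}]$, the space $\G_k$ is spanned by the upper and lower blocks of the vectors in the Krylov subspace $K_k(L,v_0)$. For $\alpha>0$, the scaling
\begin{equation}\label{scale}
(A,B;r_{-1},r_0)\longmapsto(\alpha A,\alpha^2B;r_{-1},\alpha r_0)
\end{equation}
multiplies $r_j$ by $\alpha^{j+1}$, so it changes none of the spaces $\G_k$.

TOAR stores an orthonormal basis $Q_j\in\R^{n\times m_j}$ of $\G_j$, starting from a QR factorization of $[r_{-1}~r_0]$. It represents the $j$th Arnoldi vector of $L$ as $[Q_jx_j;Q_jy_j]$, and we put $u_j=[x_j;y_j]$. In step $j$, the \emph{first level} computes
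\[
AQ_jx_j+BQ_jy_j=Q_{j+1}t_j .
\]
Here $Q_{j+1}$ is $Q_j$ with one more column, or $Q_{j+1}=Q_j$ in the case of \emph{deflation}. The \emph{second level} orthonormalizes $[t_j;x_j]$ against $u_1,\dots,u_j$ by the modified Gram--Schmidt process, possibly with reorthogonalization. This gives $u_{j+1}$.

The following lemma shows how accurate the two block rows of the resulting decomposition must be. Its last step is the usual conversion of a Krylov residual into a backward error \cite{Ste,LSB}. The companion structure is restored by correcting the small factor, instead of by the similarity transformation used in \cite{MP}. We write $X_j$ and $Y_j$ for the first $j$ columns of $X$ and $Y$.

\begin{lem}\label{restore}
Let $\|A\|_F,\|B\|_F\le\mu$, $k\ge2$, $m_1\in\{1,2\}$ and $m_{j+1}-m_j\in\{0,1\}$. Let $Q\in\R^{n\times m_k}$ and $[X;Y]\in\R^{2m_k\times k}$ have full column rank and singular values in $[1/2,2]$, and let $Q_j$ consist of the first $m_j$ columns of $Q$. Suppose that
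\begin{equation}\label{res}
AQX_{k-1}+BQY_{k-1}=QX\uH+F_1,\qquad X_{k-1}=Y\uH+F_2,
\end{equation}
where $\uH\in\R^{k\times(k-1)}$ is unreduced upper Hessenberg and the $j$th columns of $X$, $Y$ and $F_2$ lie in $\R^{m_j}$. Suppose also that $\|F_1\|_F\le\varphi\mu$ and $\|F_2\|_F\le\psi$, with $0<\varphi,\psi\le1/8$. Then there are $\Delta A,\Delta B,\tilde r_{-1},\tilde r_0$ such that
\[
\spn Q_j=\G_j(A+\Delta A,B+\Delta B;\tilde r_{-1},\tilde r_0)\quad(1\le j\le k),\qquad
\|[\Delta A~\Delta B]\|_F=O\big(\varphi\mu+\psi(1+\mu)\big).
\]
The pair $(\tilde r_{-1},\tilde r_0)$ can be taken arbitrarily close to $(QYe_1,\,Q(Xe_1-F_2e_1))$, and equal to it if $m_1=1$.
\end{lem}

\begin{proof}
By \eqref{res}, $\|X\uH\|\le12\mu$ and $\|Y\uH\|\le3$. Hence $\|\uH\|=O(1+\mu)$. Put $X'=X-[F_2~0]$ and $Y'=Y$, with columns $x_j'$ and $y_j'$. Then $\sigma_{\min}([X';Y'])\ge3/8$ and
\begin{equation}\label{exact2}
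X'_{k-1}=Y'\uH .
\end{equation}
The matrix $F':=AQX'_{k-1}+BQY'_{k-1}-QX'\uH$ equals $F_1-AQF_2+Q[F_2~0]\uH$, so $\|F'\|_F=O(\varphi\mu+\psi(1+\mu))$.

By an arbitrarily small change of $y_1'$ within $\R^{m_1}$ and of each $x_j'$ within $\R^{m_j}$, we can arrange that
\begin{equation}\label{full}
\spn\{y_1',x_1',\dots,x_j'\}=\R^{m_j}\qquad(1\le j\le k).
\end{equation}
If $m_1=1$, then $x_1'$ and $y_1'$ need no change, because they are not both zero. Redefine $y_2',\dots,y_k'$ successively by \eqref{exact2}, which is possible since $\uH$ is unreduced. These vectors depend continuously on $y_1'$ and $X'$. So the bound on $F'$ persists, and $\sigma_{\min}([X';Y'])\ge1/4$. Also $y_{j+1}'\in\spn\{y_1',x_1',\dots,x_j'\}$.

Let $V_j=[QX_j';QY_j']$ and $[\Delta A~\Delta B]=-F'V_{k-1}^\dagger$. Since $\|V_{k-1}^\dagger\|\le8$, this perturbation has the stated size. The companion matrix $\tilde L$ of $(A+\Delta A,B+\Delta B)$ satisfies $\tilde LV_{k-1}=V_k\uH$, so $\spn V_j=K_j(\tilde L,V_1)$ for $j\le k$. By \eqref{full}, the blocks of $V_j$ span the range of $Q_j$. Take $\tilde r_{-1}=Qy_1'$ and $\tilde r_0=Qx_1'$.
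\end{proof}

Let $a\ge\|A\|_F$ and $b\ge\|B\|_F$. After scaling with $\alpha=a/b$, both coefficients have norm at most $\mu=a^2/b$. A perturbation of size $\eps\mu$ in the scaled coefficients corresponds to perturbations of sizes $\eps a$ and $\eps b$ in the original ones. Under heavy damping $\mu$ is large, and Lemma~\ref{restore} then calls for $\psi$ of order $\eps$. Gram--Schmidt guarantees only $\psi$ of order $\eps\mu$, because the large block $t_j$ can contaminate the small block $x_j$. We therefore need a second level whose error in each block is small relative to that block. Householder QR has a row-wise property of this kind when rows and columns are pivoted \cite{CH}. Column pivoting is not available here, since each column depends on the output of the previous step.

\section{The CS-TOAR method}

I-TOAR asks that the upper block of $[u_1~\cdots~u_j]$ have orthogonal columns and that the lower block be diagonal. Arnoldi vectors are unique up to sign, so this cannot be imposed on them in general. However, by the CS decomposition, their \emph{span} takes a diagonal form after an orthogonal change of coordinates in each block.

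\begin{defn}
A \emph{CS subspace} of $\R^m\times\R^m$ is the span of \emph{generators} of the forms $[e_i;0]$, $[0;e_l]$ and $[e_i;\sqrt\theta\,e_l]$ with $\theta>0$, in which no upper index and no lower index occurs twice. A generator of the third form is a \emph{pair} with \emph{parameter} $\theta$. A coordinate that occurs in no generator is \emph{free}.
\end{defn}

CS-TOAR represents $\spn\{u_1,\dots,u_j\}$ as $\diag(P_j,R_j)\,\C_j$, with $P_j,R_j$ orthogonal and $\C_j$ a CS subspace. In Section 4, adding a vector to a CS subspace is reduced to the following problem. Let $s\ge1$, $0\le\theta_1<\dots<\theta_s$, $\Theta=\diag(\theta_i)$ and $\beta\ge0$, and let $z\in\R^s$ have positive entries. We must find the CS form of
\[
\N(z)=\big\{\,[\,(\Theta^{1/2}g,\ \beta\tau)\,;\ \Theta g+\tau z\,]:\ g\in\R^s,\ \tau\in\R\,\big\}.
\]
Upper coordinates that vanish identically are omitted. These are the first one if $\theta_1=0$, and the last one if $\beta=0$.

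Put $s'=s$ and $\nu=\beta^2$ if $\beta>0$, and put $s'=s-1$ and $\nu=\|z\|^2$ if $\beta=0$. With $\theta_{s+1}=\infty$, the secular function
\[
f(\lambda)=\beta^2+\sum_{i=1}^s\frac{z_i^2}{\theta_i-\lambda}
\]
is increasing and has one zero in each interval $(\theta_l,\theta_{l+1})$, $l\le s'$. Let $\lambda_l$ be \emph{any} point of this interval. Following \cite{GE1,GE2}, define $\bar z$ by L\"owner's formula
\begin{equation}\label{lowner}
\bar z_i=\bigg(\nu\,\frac{\prod_{l\le s'}(\lambda_l-\theta_i)}{\prod_{p\ne i}(\theta_p-\theta_i)}\bigg)^{1/2}.
\end{equation}
Both products have $i-1$ negative factors, so $\bar z_i>0$. Define
\begin{equation}\label{vectors}
\begin{gathered}
g_l=(\Theta-\lambda_lI)^{-1}\bar z,\qquad h_l=(\Theta^{1/2}g_l,\,-\beta)\qquad(1\le l\le s'),\\
g_s=\bar z\quad\text{if }\beta=0,\qquad h_0=(\Theta^{-1/2}\bar z,\,-\beta)\quad\text{if }\theta_1>0 .
\end{gathered}
\end{equation}
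Let $V$ and $W$ have the normalized vectors $h_l$ and $g_l$, respectively, as their columns, with the same indices. The next lemma is the construction of Gu and Eisenstat, stated so as to include the degenerate cases.

\begin{lem}\label{exactcs}
The matrices $V$ and $W$ are orthogonal, and $\N(\bar z)=\diag(V,W)\,\C$. Here $\C$ is generated by $[e_l;\sqrt{\lambda_l}\,e_l]$ for $1\le l\le s'$, by $[0;e_s]$ if $\beta=0$, and by $[e_0;0]$ if $\theta_1>0$. Moreover $g_l^T\bar z=-\beta^2$ for $l\le s'$, and $\|\bar z\|=\|z\|$ if $\beta=0$.
\end{lem}

\begin{proof}
Partial fractions give
\[
\beta^2+\sum_i\frac{\bar z_i^2}{\theta_i-\lambda}=\nu\,\frac{\prod_{l\le s'}(\lambda_l-\lambda)}{\prod_i(\theta_i-\lambda)} .
\]
The last sentence of the lemma follows by taking $\lambda=\lambda_l$, and by comparing the two sides as $\lambda\to\infty$. For $l,p\le s'$ we have $(\lambda_l-\lambda_p)g_l^Tg_p=g_l^T\bar z-g_p^T\bar z=0$ and
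\[
h_l^Th_p=g_l^T(\bar z+\lambda_pg_p)+\beta^2=\lambda_p\,g_l^Tg_p .
\]
Also $h_0^Th_l=\bar z^Tg_l+\beta^2=0$ if $\theta_1>0$, and $g_s^Tg_l=0$ if $\beta=0$. Both $V$ and $W$ are square, so they are orthogonal. In addition, $\|h_l\|=\sqrt{\lambda_l}\,\|g_l\|$.

The choice $(g,\tau)=(g_l,-1)$ shows that $\N(\bar z)$ contains
\[
[h_l;\lambda_lg_l]=\|h_l\|\,[Ve_l;\sqrt{\lambda_l}\,We_l].
\]
The choice $(0,1)$ gives $[0;g_s]$ if $\beta=0$, and $(\Theta^{-1}\bar z,-1)$ gives $[h_0;0]$ if $\theta_1>0$. These vectors are independent, and their number is $\operatorname{rank}\Theta+1\ge\dim\N(\bar z)$.
\end{proof}

A normwise bound on $z-\bar z$ would not be enough for us, because the parameters $\theta_i$ may have very different sizes. The following lemma shows that replacing $z$ by $\bar z$ amounts to a small change of coordinates within each block.

\begin{lem}\label{mult}
Suppose that $\eta s^{3/2}\le1/4$ and
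\begin{equation}\label{stop}
|f(\lambda_l)|\le\eta\sum_{i\le l}\frac{z_i^2}{\lambda_l-\theta_i}\qquad(1\le l\le s').
\end{equation}
Then $\N(z)=\diag(I+E',I+E)\,\N(\bar z)$ for some $E,E'$ with $\|E\|_F,\|E'\|_F\le2\eta s^{3/2}$.
\end{lem}

\begin{proof}
Put $\omega_i=z_i^2/\bar z_i$, $M_i=\|\bar z(1{:}i)\|$ and $K=\max_i\|\omega(1{:}i)\|/M_i$. By Lemma~\ref{exactcs}, $g_l^T(\omega-\bar z)=f(\lambda_l)$ for $l\le s'$. The right side of \eqref{stop} equals $\eta\sum_{i\le l}|g_l(i)|\,\omega_i$. Hence
\begin{equation}\label{coef}
|(We_l)^T(\omega-\bar z)|\le\eta\,\|\omega(1{:}l)\|\le\eta KM_l .
\end{equation}
This also holds for $l=s$ when $\beta=0$, since then $g_s^T(\omega-\bar z)=\|z\|^2-\|\bar z\|^2=0$.

We claim that
\begin{equation}\label{graded}
|W_{il}|\,M_l\le M_i\qquad\text{for all }i,l.
\end{equation}
This is clear for $l\le i$. For $i<p\le l\le s'$ we have $\theta_i<\theta_p<\lambda_l$, and therefore
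\[
|W_{il}|\,\bar z_p=\bar z_i\,|W_{pl}|\,\frac{\lambda_l-\theta_p}{\lambda_l-\theta_i}\le M_i|W_{pl}| .
\]
If $l=s$ and $\beta=0$, the same holds with the fraction replaced by $1$. Thus, for $l>i$,
\[
W_{il}^2M_l^2=W_{il}^2M_i^2+\sum_{i<p\le l}W_{il}^2\bar z_p^2\le M_i^2\sum_{p=i}^lW_{pl}^2\le M_i^2,
\]
which proves \eqref{graded}.

Expand $\omega-\bar z$ in the columns of $W$. By \eqref{coef} and \eqref{graded}, $|\omega_i-\bar z_i|\le\eta sKM_i$. It follows that $K\le1+\eta s^{3/2}K$, so $K\le2$. Since $z_i=(\omega_i\bar z_i)^{1/2}$ lies between $\omega_i$ and $\bar z_i$, we get $|z_i-\bar z_i|\le2\eta sM_i$.

Let $E$ be lower triangular, with $E_{ip}=(z_i-\bar z_i)\bar z_p/M_i^2$ for $p\le i$. Then $z=(I+E)\bar z$ and $\|E\|_F\le2\eta s^{3/2}$. On the upper coordinates with positive parameter, put $E'_{ip}=E_{ip}(\theta_p/\theta_i)^{1/2}$. Let $E'$ vanish in the row and column of the coordinate $\beta\tau$. Because $E$ is lower triangular, $\|E'\|_F\le\|E\|_F\le1/2$, and every $\xi$ in the range of $\Theta$ satisfies
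\[
(I+E)(\Theta^{1/2}\xi+\tau\bar z)=\Theta^{1/2}(I+E')\xi+\tau z .
\]
Take $\xi=\Theta^{1/2}g$. As $I+E'$ is invertible, $\diag(I+E',I+E)$ maps $\N(\bar z)$ onto $\N(z)$.
\end{proof}

\section{Implementation}

The first subsection describes the passage from one CS subspace to the next. The second gives the complete algorithm. We use binary arithmetic. Operations on vectors of length $n$ have unit roundoff $\eps$, and second-level operations have unit roundoff $\eps_2\le\eps$. The main case is $\eps_2=\eps$.

\subsection{CS subspaces in two successive iterations}

A CS subspace is stored through its indices and its parameters, which are floating point numbers. Given such a subspace $\C$ and a vector $w=[p;q]$, the following procedure returns $\C_+,S_1,S_2$. In exact arithmetic, and with the exact zeros of $f$, they satisfy $\C+\spn\{w\}=\diag(S_1,S_2)\,\C_+$.

\medskip\noindent\textbf{Procedure} \textsc{Update}$(\C,w)$.
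\begin{enumerate}[1.]
\item Set to zero the entries of $w$ that belong to generators $[e_i;0]$ or $[0;e_l]$. For each pair $[e_i;\sqrt\theta\,e_l]$, replace $(p_i,q_l)$ by $(0,\,q_l-\sqrt\theta\,p_i)$.
\item Form the following groups: the free upper coordinates, the free lower coordinates, and, for each value of $\theta$, the lower coordinates of the pairs with that parameter. In each group where $w$ is nonzero, change coordinates by a signed Householder reflector so that a single, positive entry remains. For a group of pairs, make the same change in their upper coordinates. These changes leave $\C$ invariant.
\item The upper block now has at most one nonzero entry. Call it $\beta$, and put $\beta=0$ if there is none. Let $z_1,\dots,z_s$ be the nonzero lower entries, ordered by their parameters, where a free coordinate has parameter $0$.

If $s=0$ and $\beta=0$, report \emph{breakdown}. If $s=0$ and $\beta>0$, the vector is a multiple of some $[e_i;0]$; add this generator.

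If $s\ge1$, the vector and the pairs that it meets span $\N(z)$, on coordinates used by no other generator. Compute the $\lambda_l$ as described below, and compute $V$ and $W$ from \eqref{lowner} and \eqref{vectors}. Replace those pairs by the generators of Lemma~\ref{exactcs}.
\item Return the new CS subspace $\C_+$. The matrix $S_1$ is the upper change of coordinates from step 2, multiplied on the right by $V$. The matrix $S_2$ is formed likewise with $W$. Here $V$ and $W$ are extended by the identity, and are omitted if $s=0$.
\end{enumerate}

The zeros of $f$ are found as in \cite{GE1}, with the origin moved to a nearby pole. On $(\theta_l,\theta_{l+1})$ write $f=f_+-f_-$, where
\[
f_-(\lambda)=\sum_{i\le l}\frac{z_i^2}{\lambda-\theta_i},\qquad f_+(\lambda)=\beta^2+\sum_{i>l}\frac{z_i^2}{\theta_i-\lambda}.
\]
A trial point is an unevaluated sum $\lambda=\theta_o+\tau$, with $o\in\{l,l+1\}$ and $\tau$ a floating point number. Every difference $\theta_i-\lambda$, including those in \eqref{lowner} and \eqref{vectors}, is computed as $(\theta_i-\theta_o)-\tau$. The point is accepted if the computed values satisfy
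\begin{equation}\label{test}
|f_+-f_-|\le c_0\,s\,\eps_2\,f_- ,
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Otherwise the sign of $f_+-f_-$ is used for bisection.

For $l<s$, the first trial point is $\theta_l+\fl((\theta_{l+1}-\theta_l)/2)$. If it is rejected, we take as $\theta_o$ the pole on the side of the zero and search $0<|\tau|\le0.6(\theta_{l+1}-\theta_l)$. For $l=s$, we take $o=s$ and search $0<\tau\le2\|z\|^2/\beta^2$. Bisection is applied to the ordered list of floating point numbers in the range. It takes $O(\ell)$ steps, where $\ell$ is the word length. The parameter stored for the new pair is $\fl(\theta_o+\tau)$.

\subsection{CS-TOAR implementation}

For the first level we use Householder orthogonalization, as in \cite{Wal}. The matrix $Q$ consists of the first $m$ columns of a product of $m$ stored reflectors, with $m=0$ initially. Products with $Q$ are computed through the reflectors.

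The procedure \textsc{Expand}$(r)$ applies the stored reflectors to $r$. If the last $n-m$ entries of the result have norm at most $\eps\|r\|$, it discards them; this is deflation. Otherwise it reduces them to one entry by a new reflector, and $m$ increases by one. It returns the vector $t$ of the leading $m$ entries, so that $r\approx Qt$.

\begin{alg}[CS-TOAR]\label{alg}
The input is $A$, $B$, $[r_0;r_{-1}]\ne0$, $k\ge2$, and powers of two $a\ge\|A\|_F$ and $b\ge\|B\|_F$.
\begin{enumerate}[1.]
\item Apply the scaling \eqref{scale} with $\alpha=a/b$.
\item Compute $t_{-1}=\textsc{Expand}(r_{-1})$ and $t_0=\textsc{Expand}(r_0)$. This defines $Q_1$. Put $\gamma=\|[t_0;t_{-1}]\|$ and $u_1=[x_1;y_1]=[t_0;t_{-1}]/\gamma$. Compute $(\C_1,P_1,R_1)=\textsc{Update}(\{0\},u_1)$.
\item For $j=1,\dots,k-1$:
\begin{enumerate}[(a)]
\item Compute $t_j=\textsc{Expand}\big(A(Q_jx_j)+B(Q_jy_j)\big)$. This defines $Q_{j+1}$. If $m_{j+1}>m_j$, replace $P_j$ and $R_j$ by $\diag(P_j,1)$ and $\diag(R_j,1)$.
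\item Compute $(\C_{j+1},S_1,S_2)=\textsc{Update}(\C_j,[P_j^Tt_j;R_j^Tx_j])$, and stop in case of breakdown. Put $P_{j+1}=P_jS_1$ and $R_{j+1}=R_jS_2$.
\item Let $C_{j+1}$ be the matrix of normalized generators of $\C_{j+1}$, and put $Z=\diag(P_{j+1},R_{j+1})C_{j+1}$. Compute a Householder QR factorization of the $(j+1)\times j$ matrix $Z^T[u_1~\cdots~u_j]$, and let $v$ be the last column of its square orthogonal factor. Put $u_{j+1}=[x_{j+1};y_{j+1}]=Zv$.
\end{enumerate}
\item Form $Q_k$ from the reflectors.
\end{enumerate}
\end{alg}

Like TOAR, the algorithm uses $k-1$ products with each of $A$ and $B$, $O(nk^2)$ further operations at the first level, and $nk+O(n+k^2)$ words of storage. The second level takes $O(k^4+\ell k^3)$ operations, against $O(k^3)$ in TOAR. For a fixed word length and $k^2\le n$, the total costs have the same order.

\section{Backward error analysis}

We use the standard model: every arithmetic operation and square root has relative error at most the unit roundoff, and there is no underflow or overflow. The matrices $A$ and $B$ are given explicitly. We write $\hat Q_k$ for the computed basis and $\hat Q_j$ for its first $m_j$ columns. The symbols $u_j,x_j,y_j,t_j,P_j,R_j,S_1,S_2,Z,v,\gamma$ now denote computed quantities.

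In the lemmas of this section, $A$ and $B$ are the scaled matrices, so that $\|A\|_F,\|B\|_F\le\mu:=a^2/b$. We assume there that $nk^2\eps+k^4\eps_2$ is below a sufficiently small absolute constant. Note that $m_j\le k+1$. We need two standard facts \cite[Section 3.5 and Lemmas 19.1--19.3]{Hig}, stated for unit roundoff $\eps$ with $p\eps$ and $lN\eps$ small.

\begin{lem}\label{std}
(a) A matrix product with inner dimension $p$ satisfies
\[
\|\fl(M_1M_2)-M_1M_2\|_F=O(p\eps)\|M_1\|_F\|M_2\|_F .
\]
(b) Suppose that $l$ computed Householder reflectors of order $N$ are applied to a vector $c$, annihilated entries being set to zero. The result is $T(c+\Delta c)$, where $T$ is the product of the corresponding exact reflectors and $\|\Delta c\|=O(lN\eps)\|c\|$.
\end{lem}

We begin with the first level.

\begin{lem}\label{first}
The singular values of $\hat Q_k$ lie in $[1/2,2]$. Every call $t=\textsc{Expand}(r)$ satisfies $\|r-\hat Q_kt\|=O(nk^{3/2}\eps)\|r\|$. If $\|u_j\|\le2$, then $\|t_j\|=O(\mu)$ and
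\[
\|A\hat Q_kx_j+B\hat Q_ky_j-\hat Q_kt_j\|=O(nk^{3/2}\eps)\mu .
\]
\end{lem}

\begin{proof}
Let $Q$ consist of the first $m_k$ columns of the product of the exact reflectors. A new reflector does not change the earlier columns. By Lemma~\ref{std}(b) and the deflation test, $\|r-Qt\|=O(nk\eps)\|r\|$, and a product $Qx$ is computed with error $O(nk\eps)\|x\|$. This allows for rounding $x$ to working precision. In particular $\|\hat Q_k-Q\|_F=O(nk^{3/2}\eps)$. By Lemma~\ref{std}(a), the products with $A$ and $B$ add an error $O(n\eps)\mu$. The assertions follow from the triangle inequality.
\end{proof}

The next two lemmas treat one call of \textsc{Update}.

\begin{lem}\label{root}
The bisection terminates. Its output satisfies \eqref{stop} with $\eta=O(s\eps_2)$, and each entry of $V$ and $W$ is computed with relative error $O(s\eps_2)$.
\end{lem}

\begin{proof}
Every trial point satisfies $|\tau|\le2|\theta_i-\lambda|$ for all $i$, and hence $|\theta_i-\theta_o|\le3|\theta_i-\lambda|$. So each $\theta_i-\lambda$ is computed with relative error $O(\eps_2)$. The sums $f_\pm$ have no negative terms, and are computed with relative error $O(s\eps_2)$. Consequently an accepted point satisfies \eqref{stop}. If $c_0$ is large enough, the computed sign at a rejected point is correct, so the bracket always contains the zero of $f$.

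Suppose that $\tau$ is a floating point neighbour of the exact offset of the zero. Then each $\theta_i-\lambda$ differs from its value at the zero by a relative amount $O(\eps_2)$. Hence $f_+/f_-=1+O(\eps_2)$ and \eqref{test} holds. This proves termination.

Finally, apart from the differences $\theta_i-\lambda_l$ and $\theta_p-\theta_i$, the computation of an entry of $V$ or $W$ uses only products and quotients of $O(s)$ factors, square roots, and sums of $O(s)$ nonnegative terms.
\end{proof}

\begin{lem}\label{upd}
Let \textsc{Update} be applied to $\C\subseteq\R^m\times\R^m$ and $w$, where $m\le k+1$. There is a vector $\tilde w$, with $|\tilde w-w|\le O(\eps_2)|w|$ entry by entry, for which the following holds. If breakdown is reported, then $\tilde w\in\C$. Otherwise $\tilde w\notin\C$ and
\[
\C+\spn\{\tilde w\}=\diag(\tilde S_1,\tilde S_2)\,\C_+ ,
\]
where, for $i=1,2$, the matrix $\tilde S_i$ and the computed $S_i$ are within $O(k^{5/2}\eps_2)$ of one and the same orthogonal matrix.
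\end{lem}

\begin{proof}
Step 1 computes $q_l(1+\delta_1)-\sqrt\theta\,p_i(1+\delta_2)$ with $\delta_1,\delta_2=O(\eps_2)$, and it uses each entry of $w$ at most once. Its output is therefore exactly congruent modulo $\C$ to a vector $\tilde w$ of the stated form. The output lies in $\C$ only if it is zero, and this is the case in which breakdown is reported.

In step 2, let $c\neq0$ be the part of this output in one group. Let $T$ be the exact signed reflector, so that $c=\|c\|Te$ for a coordinate vector $e$. The procedure stores $\fl(\|c\|)e$. This vector represents $c$ exactly in the basis $\sigma T$, where $\sigma=\|c\|/\fl(\|c\|)=1+O(k\eps_2)$. We take $\sigma T$ as the exact change of coordinates, in both blocks for a group of pairs. It leaves $\C$ invariant. By Lemma~\ref{std}(b), the computed reflector is within $O(k^{3/2}\eps_2)$ of $T$. This completes the case $s=0$.

If $s\ge1$, then Lemmas~\ref{exactcs}, \ref{mult} and \ref{root} give
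\[
\N(z)=\diag\big((I+E')V,\,(I+E)W\big)\,\C',\qquad\|E\|_F,\|E'\|_F=O(k^{5/2}\eps_2),
\]
where the pairs of $\C'$ have the parameters $\lambda_l$. Rounding $\lambda_l$ is compensated exactly by multiplying the $l$th column of $W$ by $(\lambda_l/\fl(\lambda_l))^{1/2}=1+O(\eps_2)$. Let $\tilde S_1$ and $\tilde S_2$ be the products of these exact changes of coordinates. The computed $V$ and $W$ have errors $O(k^{3/2}\eps_2)$, and the products in step 4 add $O(k^2\eps_2)$. The required orthogonal matrices are the products of the exact reflectors with $V$ and with $W$.
\end{proof}

We now combine the calls. The errors in the changes of coordinates never mix the two blocks, and they can be collected so that the exact subspaces remain nested.

\begin{lem}\label{second}
Suppose that no breakdown occurs, and put $\delta=k^{7/2}\eps_2$. Then $\|u_j\|=1+O(\delta)$. There are vectors $\tilde u_j=[\tilde x_j;\tilde y_j]$ for $j\le k$ and $\tilde w_j=[\tilde t_j;\breve x_j]$ for $j<k$ with the following properties.
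\begin{enumerate}[(i)]
\item The vectors $\tilde x_j$, $\tilde y_j$ and $\breve x_j$ lie in $\R^{m_j}$.
\item We have $\|\tilde u_j-u_j\|=O(\delta)$, $\|\tilde t_j-t_j\|=O(\delta)\|t_j\|$ and $\|\breve x_j-x_j\|=O(\delta)\|x_j\|$. Also $\|\tilde y_1-y_1\|=O(\delta)\|y_1\|$.
\item The matrix $\tilde U=[\tilde u_1~\cdots~\tilde u_k]$ has rank $k$ and singular values in $[1/2,2]$.
\item We have $[\tilde w_1~\cdots~\tilde w_{k-1}]=\tilde U\uH$, with $\uH$ unreduced upper Hessenberg.
\end{enumerate}
\end{lem}

\begin{proof}
Define $\tilde P_j$ and $\tilde R_j$ as the algorithm defines $P_j$ and $R_j$, including the bordering in step 3(a), but using exact products of the matrices $\tilde S_1,\tilde S_2$ of Lemma~\ref{upd}. There are at most $k$ factors, each with error $O(k^{5/2}\eps_2)$, and each computed product adds $O(k^2\eps_2)$. Hence $P_j$ and $\tilde P_j$ are within $O(\delta)$ of the same orthogonal matrix, and so are $R_j$ and $\tilde R_j$. Put
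\[
\mathcal V_j=\diag(\tilde P_j,\tilde R_j)\,\C_j\subseteq\R^{m_j}\times\R^{m_j}.
\]
Bordering does not change this subspace.

Let $\tilde u_1$ be the perturbed input of the first call of \textsc{Update}, as given by Lemma~\ref{upd}. It spans $\mathcal V_1$ and satisfies (i) and (ii). Let $[\tilde p;\tilde q]$ be the perturbed input of the call in iteration $j$, and put $\tilde w_j=[\tilde P_j\tilde p;\tilde R_j\tilde q]$. By Lemma~\ref{upd},
\begin{equation}\label{nested}
\mathcal V_{j+1}=\mathcal V_j+\spn\{\tilde w_j\},\qquad\tilde w_j\notin\mathcal V_j .
\end{equation}
We have $\|\tilde p-P_j^Tt_j\|=O(k^{3/2}\eps_2)\|t_j\|$ and $\|\tilde P_jP_j^T-I\|=O(\delta)$. This gives the bound for $\tilde t_j$, and the bound for $\breve x_j$ follows in the same way. If $m_{j+1}>m_j$, the last entry of $\fl(R_j^Tx_j)$ is zero. So are the last entries of $\tilde q$ and $\tilde R_j\tilde q$. Thus $\breve x_j\in\R^{m_j}$.

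In step 3(c), let $C_{j+1}$ be the exactly normalized matrix of generators, which has orthonormal columns. Put
\[
\tilde u_{j+1}=\diag(\tilde P_{j+1},\tilde R_{j+1})\,C_{j+1}v\in\mathcal V_{j+1}.
\]
By Lemma~\ref{std}(b), $\|v\|=1+O(k^2\eps_2)$. Hence $\|u_{j+1}\|=1+O(\delta)$ and $\|\tilde u_{j+1}-u_{j+1}\|=O(\delta)$. This proves (i) and (ii).

The last row of the triangular factor in step 3(c) is zero. So Lemma~\ref{std} gives $|v^TZ^Tu_i|=O(k^2\eps_2)$, and hence $|u_{j+1}^Tu_i|=O(k^2\eps_2)$, for $i\le j$. The matrix $U=[u_1~\cdots~u_k]$ therefore satisfies $\|U^TU-I\|=O(\delta)$. Since $\|\tilde U-U\|_F=O(k^4\eps_2)$, (iii) follows. In particular $\tilde u_1,\dots,\tilde u_j$ is a basis of $\mathcal V_j$, and (iv) follows from \eqref{nested}.
\end{proof}

We can now prove the main theorem. In its statement, $A,B,r_{-1},r_0$ are the original, unscaled data.

\begin{thm}\label{main}
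There is an absolute constant $C$ with the following property. Suppose that Algorithm~\ref{alg} runs without breakdown in the standard model, with $\eps_2\le\eps$ and with powers of two $a\ge\|A\|_F$ and $b\ge\|B\|_F$. Suppose that
\[
\rho:=C\big(nk^2\eps+k^4\max\{1,b/a^2\}\,\eps_2\big)\le1 .
\]
Then there are $\Delta A,\Delta B,\Delta r_{-1},\Delta r_0$ such that
\begin{equation}\label{spans}
\spn\hat Q_j=\G_j(A+\Delta A,B+\Delta B;r_{-1}+\Delta r_{-1},r_0+\Delta r_0)\qquad(1\le j\le k)
\end{equation}
and
\[
\|\Delta A\|_F\le\rho a,\qquad\|\Delta B\|_F\le\rho b,\qquad\|\Delta r_i\|\le\rho\|r_i\|\quad(i=-1,0).
\]
Moreover $\|\hat Q_k^T\hat Q_k-I\|\le\rho$.
\end{thm}

\begin{proof}
For large $C$, the hypothesis implies the smallness assumption of this section. The last assertion follows from the bound on $\hat Q_k-Q$ in the proof of Lemma~\ref{first}. Scaling by a power of two is exact, so we first treat the scaled problem.

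Put $Q=\hat Q_k$ and $[X;Y]=\tilde U$. By Lemma~\ref{second}(iv), the relations \eqref{res} hold, and the $j$th columns of $F_1$ and $F_2$ are
\[
A\hat Q_k\tilde x_j+B\hat Q_k\tilde y_j-\hat Q_k\tilde t_j\qquad\text{and}\qquad\tilde x_j-\breve x_j\in\R^{m_j}.
\]
By Lemmas~\ref{first} and \ref{second}, their norms are $O(nk^{3/2}\eps+\delta)\mu$ and $O(\delta)$. So Lemma~\ref{restore} applies with $\varphi=O(nk^2\eps+k^4\eps_2)$ and $\psi=O(k^4\eps_2)$. It gives the equality of the subspaces, with
\[
\|[\Delta A~\Delta B]\|_F=O\big(nk^2\eps+k^4(1+1/\mu)\eps_2\big)\mu\le\rho\mu .
\]

Multiplying both starting vectors by $\gamma$ does not change the subspaces. We may therefore take them arbitrarily close to $\gamma\hat Q_k\tilde y_1$ and $\gamma\hat Q_k\breve x_1$, and equal to these vectors if $m_1=1$. By Lemmas~\ref{first} and \ref{second}(ii), these vectors differ from $r_{-1}$ and $r_0$ by $O(nk^{3/2}\eps+\delta)$ times $\|r_{-1}\|$ and $\|r_0\|$, respectively. If $m_1=2$, both starting vectors are nonzero, so the arbitrarily small change is absorbed in the bound.

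Finally we undo the scaling. This divides $\Delta A$ by $\alpha$ and $\Delta B$ by $\alpha^2$, and it keeps the relative errors of the starting vectors. Since $\mu/\alpha=a$ and $\mu/\alpha^2=b$, the theorem follows.
\end{proof}

\begin{cor}\label{cor}
There is an absolute constant $C'$ with the following property. Let $B\ne0$ and $\rho_0:=C'(nk^2+k^4)\eps\le1$, and let $b$ be $\|B\|_F$ rounded up to a power of two. In each of the following cases, a run without breakdown in the standard model satisfies \eqref{spans} with $\|\Delta r_i\|\le\rho_0\|r_i\|$ and $\|\Delta B\|_F\le\rho_0\|B\|_F$.
\begin{enumerate}[(i)]
\item Let $\eps_2=\eps$, and let $a$ be $\max\{\|A\|_F,\|B\|_F^{1/2}\}$ rounded up to a power of two. Then $\|\Delta A\|_F\le\rho_0\max\{\|A\|_F,\|B\|_F^{1/2}\}$.
\item Let $A\ne0$ and $\eps_2\le\eps\min\{1,\|A\|_F^2/\|B\|_F\}$, and let $a$ be $\|A\|_F$ rounded up to a power of two. Then $\|\Delta A\|_F\le\rho_0\|A\|_F$.
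\end{enumerate}
\end{cor}

\begin{proof}
In both cases $\max\{1,b/a^2\}\eps_2\le2\eps$. Apply Theorem~\ref{main} and take $C'=4C$.
\end{proof}

\begin{rem}
Put $N=\|[A~B]\|_F$. In working precision, Corollary~\ref{cor}(i) gives
\[
\|[\Delta A~\Delta B]\|_F/N\le2\rho_0\max\{1,N^{-1/2}\}.
\]
For $k^2\le n$, this has the order of the term $2\zeta_1nk^2\eps$ in \cite[Theorem 1]{Rav}, with $\zeta_1$ replaced by $\max\{1,N^{-1/2}\}$. The latter is a lower bound for the value of $\zeta_1$ in exact arithmetic when $k\ge3$. Indeed, the hypotheses of that theorem give $\|[x;y]\|\le\zeta_1\|x\|$ on $K_{k-1}(L,v_0)$. Hence $\zeta_1\ge1$, $r_0\neq0$, and
\[
\|r_0\|\le\|Lv_0\|\le\zeta_1\|r_1\|\le\zeta_1N\|v_0\|\le\zeta_1^2N\|r_0\| .
\]
Under heavy damping, the bound on $\Delta B$ improves on that of \cite[Theorem 4.1(iii) and Remark 4.2]{MP} by the factor $\|A\|^2/\|B\|$, apart from factors depending on the dimensions.
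\end{rem}

\begin{rem}
Some perturbation of the starting vectors is unavoidable, since the range of a rounded $\hat Q_1$ need not contain them. Theorem~\ref{main} perturbs each one relative to its own norm. In particular, the choice $r_{-1}=0$ used in model order reduction is preserved exactly.
\end{rem}

\section{Examples on which TOAR is unstable}

The examples in this section are analytic. They show that, in the model of Section 5, scaling TOAR cannot achieve the bound of Theorem~\ref{main}. The rounding errors are chosen within the model; we make no claim about a particular machine.

\begin{thm}\label{lower}
Let $\mu\ge1$ and $\alpha>0$. There are $A,B\in\R^{9\times9}$ with $\|A\|_F=\|B\|_F=3\mu$, starting vectors $r_{-1},r_0$, and $\delta_0>0$ with the following property. For every sufficiently small $\eps$, there is a run of TOAR on the data scaled by \eqref{scale}, with one relative rounding error of size $\eps$ and all other operations exact, such that
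\[
\G_6(A+\Delta A,B+\Delta B;r_{-1}+\Delta r_{-1},r_0+\Delta r_0)\subseteq\spn\hat Q_6\quad\text{and}\quad\|\Delta r_i\|\le\delta_0\|r_i\|\ \ (i=-1,0)
\]
together imply $\max\{\|\Delta A\|,\|\Delta B\|\}\ge\mu^{3/2}\eps/288$. If $\alpha\ge1$, the lower bound can be replaced by $\mu^2\eps/288$.
\end{thm}

\begin{proof}
\emph{The data.} In case (a), $\alpha<\mu^{-1/2}$, put $\kappa=\mu^{1/2}$. In case (b), $\alpha\ge\mu^{-1/2}$, put $\kappa=1/\alpha$. In both cases $\kappa\le\mu^{1/2}$. The number $\vartheta=\alpha^2\kappa^2/(1+\alpha^2\kappa^2)$ is at most $1/2$ in case (a) and equals $1/2$ in case (b).

Let $d=e_2+e_3+e_6$, and let $0<\chi\le1/\mu$ be fixed below. Put $r_{-1}=\chi d$, $r_0=e_1$, and
\begin{gather*}
Ae_1=e_2-\chi\mu(e_4+e_8),\quad Ae_2=\kappa e_3,\quad Ae_3=\mu e_3,\quad Ae_4=\mu e_5,\quad Ae_6=\mu e_7,\\
Be_3=\mu e_4,\qquad Be_6=\mu e_8 .
\end{gather*}
All other entries are zero except the $(9,9)$ entries, which are chosen so that both Frobenius norms equal $3\mu$. Then
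\[
r_1=e_2,\qquad r_2=\kappa e_3,\qquad r_3=\kappa\mu e_3,\qquad r_4=\kappa\mu^2e_3+\kappa\mu e_4,
\]
and $\G_5=\spn\{e_1,e_2,e_3,e_4,e_6\}$.

\emph{The run.} In the unscaled variables, scaled TOAR is the Arnoldi process for $L$ in the inner product $\alpha^2x^Tx'+y^Ty'$. Scaling and normalization do not affect relative errors in single entries, so we use unnormalized Arnoldi vectors. Put $p=L^3v_0/\kappa=[\mu e_3;e_3]$ and take $v_4\in p+K_3(L,v_0)$. Since $Lp=\mu p+[\mu e_4;0]$, we have
\[
Lv_4\in[\mu e_4;0]+K_4(L,v_0).
\]
As $\chi\to0$, the first four Arnoldi vectors tend to
\[
[e_1;0],\qquad[e_2;e_1],\qquad[\kappa e_3;e_2],\qquad p-(\mu\vartheta/\kappa)[\kappa e_3;e_2].
\]
So $Lv_4$ tends to $\mu(1-\vartheta)p+[\mu e_4;0]$. Its components along $v_1$ and $v_2$ tend to zero, and its component along $v_3$ tends to $\mu^2\vartheta(1-\vartheta)\kappa^{-1}[\kappa e_3;e_2]$.

Since $r_{-1}\perp r_0$, one column of $Q_1$ is $\pm d/\sqrt3$, whether or not the initial QR factorization is pivoted. We make the rounding error in the coordinate belonging to this column, during the second-level orthogonalization of $Lv_4$.
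\begin{itemize}
\item In case (a), it occurs in the upper block, in the subtraction of the component along $v_1$. It adds $\eps\sigma[d;0]$, where $\sigma\to\mu^2(1-\vartheta)/3$ as $\chi\to0$.
\item In case (b), it occurs in the lower block, in the multiplication that forms the component along $v_3$. With the appropriate sign, it adds $\eps\sigma[0;d]$, where $\sigma\to\mu^2\vartheta(1-\vartheta)/(3\kappa)$.
\end{itemize}
Fix $\chi$ so small that $\sigma$ is at least half its limit, and put $\xi=\eps\sigma/\mu$.

Modulo $K_4(L,v_0)$, the computed $v_5$ is a nonzero multiple of $[\mu e_4;0]$ plus this error. Reorthogonalization does not alter this. The matrix $[A~B]$ maps $K_4(L,v_0)$ into $\G_5$. Modulo $\G_5$, we have $Ad\equiv\mu e_7$ and $Bd\equiv\mu e_8$. Hence
\begin{equation}\label{computed}
\spn\hat Q_6=\G_5+\begin{cases}\spn\{e_5+\xi e_7\},\quad\xi\ge\eps\mu/12,&\text{in case (a)},\\[2pt]
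\spn\{e_5+\xi e_8\},\quad\xi\ge\eps\mu/(24\kappa),&\text{in case (b)}.\end{cases}
\end{equation}

\emph{The backward error.} Let $\Delta=\max\{\|\Delta A\|,\|\Delta B\|\}$. We may assume that $\Delta\le\mu^2\eps$. Let $\tilde r_i$ be the perturbed sequence, and put $s_i=\tilde r_i-\mu\tilde r_{i-1}$. Then $s_4,s_5\in\spn\hat Q_6$, and for $i=4,5$,
\[
s_i=As_{i-1}+Bs_{i-2}+c_i,\qquad c_i=\Delta A\,s_{i-1}+\Delta B\,s_{i-2}.
\]
Without perturbations, the vectors $s_2,s_3,s_4,s_5$ would be $\kappa e_3-\mu e_2$, $0$, $\kappa\mu e_4$ and $\kappa\mu^2e_5$. By continuity, for small $\delta_0$ and $\eps$,
\[
\|c_4\|\le2\mu\Delta,\qquad\|c_5\|\le2\kappa\mu\Delta,\qquad e_5^Ts_5\ge\kappa\mu^2/2 .
\]
Rows 1 and 6 of $A$ and $B$ vanish, so $e_1^Ts_4=e_1^Tc_4$ and $e_6^Ts_4=e_6^Tc_4$.

In case (a), \eqref{computed} gives
\[
\xi\kappa\mu^2/2\le e_7^Ts_5=\mu\,e_6^Tc_4+e_7^Tc_5\le4\mu^2\Delta .
\]
Thus $\Delta\ge\mu^{3/2}\eps/96$.

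In case (b), \eqref{computed} gives $0=e_7^Ts_4=\mu\,e_6^Ts_3+e_7^Tc_4$. Therefore
\[
\xi\kappa\mu^2/2\le e_8^Ts_5=-\chi\mu\,e_1^Tc_4-e_7^Tc_4+e_8^Tc_5\le2\mu(2+\kappa)\Delta .
\]
Thus $\Delta\ge\mu^2\eps/(96(2+\kappa))$. Finally, $\kappa\le\mu^{1/2}$, and $\kappa\le1$ if $\alpha\ge1$.
\end{proof}

The norms of $A$ and $B$ in Theorem~\ref{lower} do not depend on $\alpha$. So, for every rule that chooses $\alpha$ from $\|A\|_F$ and $\|B\|_F$, the normwise relative backward error of TOAR divided by $\eps$ is unbounded, already for $n=9$ and $k=6$. On the same data, Corollary~\ref{cor}(i) bounds this ratio by an absolute constant for every run of CS-TOAR without breakdown.

\section{Conclusion}

CS-TOAR replaces the second level of TOAR by the update of a CS decomposition. In the standard model and under the hypotheses of Corollary~\ref{cor}, its computed subspaces are exact second-order Krylov subspaces of a nearby problem, with bounds that contain no condition number. When $\|A\|_F^2\ge\|B\|_F>0$, working precision suffices for each coefficient and each starting vector to have a small relative perturbation. In the same model, TOAR lacks this property under every scaling chosen from the two Frobenius norms.

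For lightly damped problems, our coefficientwise bound on $\Delta A$ needs extra precision at the second level, and we do not know whether this can be avoided. The results are theoretical, and we report no numerical experiments. A practical code would also have to guard the parameters of the CS subspace against underflow and overflow.

\end{document}
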